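# Information capacity and statistical criticality of Langevin systems in switching environments

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a stochastic system know about its environment if its interactions may be arbitrarily strong and non-linear? We study Langevin systems with additive noise whose forces are smooth, grow at most linearly, and contract phase-space volume everywhere at a rate at most $\kappa$. For every irreducible finite-state Markov environment and every dimension $N\ge2$, we compute the supremum of the stationary mutual information between system and environment. This capacity is smaller than the environmental entropy and is never attained.

For two-state environments, the capacity can be approached only if the heat capacity $V=\mathrm{Var}(\log p)$ diverges. If the two switching rates are equal, with sum different from $\kappa$, near-optimal systems must also obey Zipf's law, and the least information lost at heat capacity $V$ is asymptotically $K/V$, with an explicit $K>0$. For an Ornstein–Uhlenbeck environment, Gaussian chains approach the corresponding capacity at constant $V$.

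## Introduction

Cells, neural circuits and colloids live in changing surroundings, and their state carries a trace of those changes. Nicoletti's thesis [1], building on [2], studies this trace in Langevin systems whose parameters follow a Markov jump process. The induced information vanishes for fast environments and can reach the environmental entropy $H_{\rm jumps}$ for slow ones. These results, like the later analytical treatments of switching in [3,4], rely on timescale separation.

Appendix C of the thesis contains an observation of a different kind. When one Ornstein–Uhlenbeck unit drives another with the same relaxation time, their mutual information stops at $\frac12\log2$ as the coupling diverges. This suggests a question: *at fixed relaxation and switching rates, what is the most information that any choice of interactions can collect?* The second part of the thesis suggests another: *must the best systems be critical?* We understand criticality in the statistical sense of Mora and Bialek [5], who treat $-\log p$ as an energy and look for a diverging heat capacity and Zipf's law.

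Several works connect information and criticality. Barzon, Busiello and Nicoletti [4] found that a two-population model is most informative at its edge of stability. Hidalgo et al. [6] obtained criticality by optimizing parametrized representations of heterogeneous sources, and Cubero et al. [7] from a static trade-off between resolution and relevance. Latent variables can also produce Zipf's law in large systems [8]. None of these works optimizes over general force fields at a finite switching rate.

In this paper, we carry out this optimization at a bounded rate of phase-space contraction. We find the capacity for finite-state environments (Theorem 1), show that two-state environments force criticality near it (Theorems 2 and 3), and show that an Ornstein–Uhlenbeck environment does not (Theorem 4).

The upper bound combines known ingredients. One is the entropy balance that defines the learning rate [9,10]; related balances appear in the study of Lyapunov exponents [11] and feedback control [12]. The other is the non-linear log-Sobolev function of Polyanskiy and Samorodnitsky [13], an infinitesimal form of the Witsenhausen–Wyner curve [14]. To our knowledge, it is new that Langevin dynamics can approach the resulting bound, and that doing so can require criticality.

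## 1. General formalism

The environment $i(t)$ is an irreducible Markov chain on $M\ge2$ states. Its rates are $W_{ij}$ from $i$ to $j$, with $W_{ii}=-\sum_{j\ne i}W_{ij}$. Its stationary law $\pi$ has entropy $H_{\rm jumps}$. The system $x\in\mathbb R^N$ obeys
$$\dot x=F_{i(t)}(x)+\sqrt{2D_{i(t)}}\,\xi ,$$
with independent white noises and constants $D_i>0$. A stationary state is a normalized non-negative solution of
$$\nabla\cdot(F_ip_i)=D_i\Delta p_i+(\mathbf pW)_i,\qquad (\mathbf pW)_i=\sum_jp_jW_{ji}. \tag{1}$$

Given $\kappa>0$, we call the system **admissible** if the $F_i$ are smooth and grow at most linearly, a stationary state exists, and
$$\nabla\cdot F_i(x)\ge-\kappa\qquad\text{for all }x,i. \tag{2}$$
The $p_i$ are then smooth and positive, by elliptic regularity and the strong maximum principle. They give the stationary law of the process by Echeverría's theorem [15].

Condition (2) fixes the internal timescale and leaves the coupling strengths free. If $F_i=-x/\tau+f_i$ and no component of $f_i$ depends on its own coordinate, it holds with equality for $\kappa=N/\tau$. This covers the linear networks with unit diagonal in [1], and rate networks without self-couplings.

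Let $p=\sum_ip_i$, and let $\langle\cdot\rangle$ denote the stationary average. The posterior of the environment is $u_i(x)=p_i(x)/p(x)$. On the probability simplex, define
$$h(u)=\sum_iu_i\log\frac{u_i}{\pi_i},\qquad \ell(u)=\sum_{i\ne j}u_iW_{ij}\log\frac{u_i\pi_j}{u_j\pi_i}.$$
The function $\ell$ is the rate at which $h$ decays under the master equation. It is convex, non-negative and lower semicontinuous. It vanishes at $\pi$ and is infinite on the boundary of the simplex.

The mutual information with the environment, the learning rate, the energy and the heat capacity are
$$I=\langle h(u)\rangle,\qquad \mathcal L=\langle\ell(u)\rangle,\qquad E=-\log p(x),\qquad V=\mathrm{Var}\,E.$$
We set $V=\infty$ if $E$ is not square-integrable.

### 1.1 An entropy balance at each energy

We introduce the unused contraction
$$\mathcal U=\sum_i\int\left[(\kappa+\nabla\cdot F_i)\,p_i+D_i\frac{|\nabla p_i|^2}{p_i}\right]dx>0 .$$
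Following DiPerna and Lions [16], we test (1) against functions of the density itself.

**Lemma.** *Every admissible system satisfies*
$$\mathcal L+\mathcal U=\kappa. \tag{3}$$
*Moreover, let $\beta$ be a complex $C^2$ function on $(0,\infty)$ with $\beta(0^+)=0$, $\beta'$ bounded and $|q\beta''(q)|\le A$. With $\tilde\beta(q)=q\beta'(q)-\beta(q)$,*
$$\sum_i\left|\int\left[\kappa\tilde\beta(p_i)+\beta'(p_i)(\mathbf pW)_i\right]dx\right|\le A\,\mathcal U. \tag{4}$$

*Proof.* Multiplying (1) by $\beta'(p_i)$ gives
$$\kappa\tilde\beta+\beta'\,(\mathbf pW)_i=(\kappa+\nabla\cdot F_i)\tilde\beta+D_i\beta''|\nabla p_i|^2+\nabla\cdot(F_i\beta)-D_i\Delta\beta, \tag{5}$$
with all functions evaluated at $p_i$. Integrate against smooth cutoffs $\chi(x/R)\uparrow1$. Since $|\beta(p_i)|\le\|\beta'\|_\infty p_i$ and $F_i$ grows at most linearly, the last two terms contribute $O(\int_{|x|>R}p_i)\to0$.

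First take $q\beta''(q)=\eta(-\log q)$, with $\eta$ continuous, compactly supported and between $0$ and $1$. The remaining terms on the right are non-negative, so the cutoff can be removed by monotone convergence. Now sum over $i$ and let $\eta\uparrow1$. Since $\tilde\beta(q)=\int_0^q r\beta''(r)\,dr\uparrow q$, the right side tends to $\mathcal U$ and the first term on the left tends to $\kappa$. Also,
$$-\sum_i\int\beta'(p_i)(\mathbf pW)_i=\sum_{i\ne j}W_{ij}\int p_i\,[\beta'(p_i)-\beta'(p_j)]\longrightarrow\sum_{i\ne j}W_{ij}\int p_i\log\frac{p_i}{p_j}.$$
Here the positive parts converge monotonically and the negative parts are bounded by $p_j$. The limit is $\mathcal L$, because $\sum_{i\ne j}\pi_iW_{ij}\log(\pi_i/\pi_j)=0$. This proves (3), and in particular $\mathcal U<\infty$.

For general $\beta$ we have $|\tilde\beta(q)|\le Aq$, so (4) follows from (5) by dominated convergence. ∎

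## 2. The information capacity in a switching environment

Define
$$C(\kappa)=\max\left\{\int h\,d\nu:\ \int u\,d\nu=\pi,\ \int\ell\,d\nu\le\kappa\right\}, \tag{6}$$
where $\nu$ ranges over probability laws on the simplex. The maximum exists by compactness.

**Theorem 1.** *Fix the environment, $\kappa>0$ and the $D_i>0$. Every admissible system satisfies*
$$I<C(\kappa)<H_{\rm jumps}.$$
*For each $N\ge2$, the supremum of $I$ over admissible systems equals $C(\kappa)$. For $N\ge3$, the supremum is unchanged if we require $F_i=-x/\tau+f_i$ with $\nabla\cdot f_i=0$ and $\tau=N/\kappa$.*

### 2.1 The upper bound

Mixing laws in (6) shows that $C$ is concave. The value $H_{\rm jumps}$ requires $\nu$ to sit on the vertices, where $\ell=\infty$, so $C<H_{\rm jumps}$. Laws close to the vertices give $C(\kappa)\to H_{\rm jumps}$ as $\kappa\to\infty$. A concave non-decreasing function that never reaches its limit is strictly increasing. Hence (3) gives
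$$I\le C(\kappa-\mathcal U)<C(\kappa). \tag{7}$$

### 2.2 Building near-optimal force fields

We choose the stationary state first and then solve for the force. The direction $\omega=x/|x|$ will encode the posterior, while the radius will spread over many decades. An overline denotes the uniform average over $\omega$.

The construction takes two inputs:

- a smooth function $\Phi$ on $\mathbb R$, affine near $\pm\infty$, with $\int e^{-\Phi}=1$;
- a smooth function $u(Y,\omega)$ with values in a compact subset of the open simplex and $\overline u=\pi$ for all $Y$. It equals $\pi$ near $Y=-\infty$ and is independent of $Y$ near $+\infty$.

Put $l(Y)=\overline{\ell(u)}$.

**The state.** For small $\epsilon>0$, let $g(s)=\epsilon e^{-\Phi(\epsilon s)}$. Define a radial coordinate $s\in\mathbb R$ by requiring the ball of radius $|x|$ to have volume $\int_{-\infty}^se^{r}g(r)\,dr$. Then $p=e^{-s}$ is a probability density, and its energy $E=s$ has density $g$.

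Let $a(Y)$ be the row vector with zero sum that solves
$$(aW)_i=-\overline{(uW)_i\log u_i}-\pi_il. \tag{8}$$
It exists and is unique, because the right side has zero sum and $W$ is invertible on such vectors. Set
$$p_i=e^{-s}\tilde u_i,\qquad \tilde u=u(\epsilon s,\omega)+\frac{1}{g(s)}\frac{d}{ds}\big[g(s)\,a(\epsilon s)\big]=u+O(\epsilon).$$

**The flow.** Fix $i$ and let $\zeta=-\log p_i$. Since $\partial_s\zeta=1+O(\epsilon)$, we may use $(\zeta,\omega)$ as coordinates. Write $p_i\,dx=m\,d\zeta\,d\omega$ and $\varphi=(\mathbf pW)_i/p_i$, and define
$$B(\zeta)=-\int_{-\infty}^\zeta\overline{m\varphi}\,d\zeta',\qquad \gamma_i(\zeta)=\frac{B+B'}{\overline m}.$$
Let $v_i$ be the vector field with components
$$v^\zeta=-\gamma_i-\varphi,\qquad v^\omega=\frac{\nabla_\omega\Psi}{m},\qquad\text{where}\quad \Delta_\omega\Psi=m\varphi-\partial_\zeta(mv^\zeta).$$
We have $\overline{mv^\zeta}=-B$, so the source in this Poisson equation has zero average. The sphere is connected for $N\ge2$, and a smooth solution therefore exists. By construction,
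$$\nabla\cdot(p_iv_i)=(\mathbf pW)_i,\qquad \nabla\cdot v_i=\varphi+v^\zeta=-\gamma_i(\zeta). \tag{9}$$

Near the origin, $\tilde u=\pi$ and $v_i=0$. For large $\zeta$, $m$ is an exponential in $\zeta$ times a function of $\omega$, and the components of $v_i$ depend only on $\omega$. Since $d\log|x|/ds$ is bounded, $v_i$ grows at most linearly.

**The contraction rate.** At fixed $s$ we have $g\,\overline{\tilde u}W=\frac{d}{ds}(g\,aW)$. Splitting the integral defining $B$ at the sphere $s=\zeta$ gives
$$B(\zeta)=-g(\zeta)\,(a(\epsilon\zeta)W)_i-\overline{\int_\zeta^{\zeta+d}g\,(\tilde uW)_i\,ds},$$
where $d=s-\zeta$ on the level set. With $Y=\epsilon\zeta$, it solves $d=\log\tilde u_i(Y+\epsilon d,\omega)$. By the implicit function theorem, $d$ is smooth in $(Y,\epsilon)$ down to $\epsilon=0$. The same holds for $g(\zeta+r)/g(\zeta)=e^{\Phi(Y)-\Phi(Y+\epsilon r)}$.

Thus $\hat B=B/g(\zeta)$ and $\hat m=\overline m/g(\zeta)$ are smooth functions of $(Y,\epsilon)$ with bounded derivatives. At $\epsilon=0$, (8) gives $\hat B=\pi_il$, while $\hat m=\pi_i$. Therefore
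$$\gamma_i=\frac{\hat B+\epsilon(\partial_Y\hat B-\Phi'\hat B)}{\hat m}=l(Y)+O(\epsilon) \tag{10}$$
uniformly in $Y$. These estimates depend on $u$ only through its distance from the boundary and bounds on its $Y$-derivatives.

**The origin and the noise.** Suppose that $\sup_{i,\zeta}\gamma_i<\kappa$. Near the origin, $p_i=\pi_ip$ and $p$ is an integrable power of $|x|$. Inside a small ball, replace $p$ by a smooth positive function of equal mass. This preserves the first equation of (9) and the law of the posterior. Using one fixed smoothing, rescaled to a shrinking ball, makes the change in $V$ arbitrarily small. Now $\nabla\log p_i$ and $\Delta\log p_i$ are bounded.

Next dilate space, replacing $p_i$ by $R^{-N}p_i(x/R)$ and $v_i$ by $Rv_i(x/R)$, and set
$$F_i=v_i+D_i\nabla\log p_i.$$
Equation (1) holds exactly, and $\nabla\cdot F_i=-\gamma_i+O(R^{-2})$. For large $R$ the system is admissible, with $\kappa+\nabla\cdot F_i$ between two positive constants. The dilation leaves $I$, $\mathcal L$ and $V$ unchanged.

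**Approaching the capacity.** Take a maximizer of (6) and contract it slightly towards $\pi$. By convexity, its average of $\ell$ becomes strictly smaller than $\kappa$. Realize it as the law of a measurable function of $\omega$, and smooth this function with the heat kernel of the sphere. We obtain $u_*(\omega)$ with mean $\pi$, with $\overline{\ell(u_*)}<\kappa$ by Jensen's inequality, and with $\overline{h(u_*)}$ arbitrarily close to $C(\kappa)$.

Choose $u=\pi+\chi(Y)(u_*-\pi)$, where $\chi$ rises from $0$ to $1$ far in the left tail of $e^{-\Phi}$. Then $\sup l<\kappa$. For small $\epsilon$, (10) gives an admissible system with $I$ arbitrarily close to $C(\kappa)$.

For $N\ge3$, perform this construction in $N-1$ dimensions and add a coordinate $x_N$ with force $-(\kappa+\nabla\cdot F_i)x_N$. Its relaxation rate lies between positive constants and it does not act on the other coordinates, so a stationary state exists. The total divergence is exactly $-\kappa$, and adding a coordinate cannot decrease $I$. This proves Theorem 1. ∎

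### 2.3 Symmetric dichotomous environments

Let $W_{+-}=W_{-+}=1/(2\tau_{\rm env})$ and $k=\kappa\tau_{\rm env}$. For this environment we measure time in units of $\tau_{\rm env}$. Writing the two posterior probabilities as $e^{\pm\lambda}/(2\cosh\lambda)$, with $\lambda\ge0$, we find
$$\ell=\lambda\tanh\lambda,\qquad h=\ell-\log\cosh\lambda=:c(\ell).$$
This is the curve of [13, Theorem 4]. Its derivative is $c'=2\lambda/(2\lambda+\sinh2\lambda)>0$, and $c''<0$. Jensen's inequality therefore solves (6):
$$\boxed{\,C=k-\log\cosh\lambda,\qquad\text{where}\quad\lambda\tanh\lambda=k.\,} \tag{11}$$

We have $C\sim k/2$ for fast environments and $\log2-C\sim(2k+1)e^{-2k}$ for slow ones. For $N$ units with relaxation time $\tau$, the only relevant parameter is $k=N\tau_{\rm env}/\tau$. In particular, the noise strength plays no role.

## 3. Criticality from optimal sensing

The systems of Section 2.2 have a very broad energy distribution. Their radius acts as an entropy reservoir, much like the Zipf-distributed catalyst of van Dam and Hayden [17]. We now show that in a two-state environment no design can avoid this.

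### 3.1 A diverging heat capacity

**Theorem 2.** *Fix $\kappa>0$ and a two-state environment with any positive rates. Along every sequence of admissible systems with $I\to C(\kappa)$, we have $V\to\infty$. The dimension and the $D_i$ may vary along the sequence.*

*Proof.* We first show that every maximizer of (6) has exactly two atoms. Let $\mu>0$ be a supergradient of $C$ at $\kappa$. A maximizer also maximizes $\int(h-\mu\ell)\,d\nu$ among all laws of mean $\pi$. It is therefore supported where $h-\mu\ell$ touches a line supporting its concave envelope at $\pi$.

With $u=u_+$ and $w=W_{+-}+W_{-+}$,
$$(h-\mu\ell)''=\frac{u(1-u)-\mu w\,[\pi_-u+\pi_+(1-u)]}{u^2(1-u)^2},$$
which has at most two zeros. All contact points are interior tangencies, and three of them would give four zeros by Rolle's theorem. A single atom would give $C=0$. Thus there are two distinct atoms $u^1,u^2$.

Suppose that $V$ is bounded along a subsequence. Along a further subsequence, $(E-\langle E\rangle,u)$ converges in law to a pair $(Z,u)$. By lower semicontinuity of $\ell$, the limiting law of $u$ is a maximizer of (6). By (7), $\mathcal U\to0$.

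Apply (4) with $\beta(q)=q^{1+z}$ for purely imaginary $z$. Multiplying by the phase $e^{z\langle E\rangle}$ and passing to the limit gives, for $i=\pm$,
$$\sum_{\alpha=1,2}(u_i^\alpha)^zP_{i\alpha}(z)\;\mathbb E\big[e^{-zZ};\,u=u^\alpha\big]=0,\qquad P_{i\alpha}(z)=\kappa zu_i^\alpha+(1+z)(u^\alpha W)_i.$$
The two expectations are non-zero for small $z$. Hence the determinant of this $2\times2$ system vanishes on a segment, and by analyticity it vanishes identically.

No $P_{i\alpha}$ is the zero polynomial, since $P_{i\alpha}(-1)=-\kappa u_i^\alpha$. It follows that
$$\left(\frac{u_+^1u_-^2}{u_+^2u_-^1}\right)^z$$
is a rational function of $z$. This forces $u^1=u^2$, a contradiction. ∎

### 3.2 Zipf's law and the cost of a finite heat capacity

For symmetric environments we can be more precise. Define the rank of the states of energy $s$ by
$$\Omega(s)=\mathrm{vol}\{x:p(x)\ge e^{-s}\}.$$
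Zipf's law says that rank is inversely proportional to probability, that is, $\Omega(s)\propto e^s$.

**Theorem 3.** *Consider the symmetric two-state environment, with $k=\kappa\tau_{\rm env}$ fixed.*

*(a) If $k\ne1$, then along every sequence of admissible systems with $I\to C$, and for every real $r$,*
$$\frac{\Omega(E+r)}{\Omega(E)}\longrightarrow e^r\qquad\text{in probability.}$$

*(b) Fix $N\ge2$ and the $D_i$. Let $I^*(V_0)$ be the supremum of $I$ over admissible systems with $V\le V_0$. Then*
$$\lim_{V_0\to\infty}V_0\,[C-I^*(V_0)]=K:=\tfrac12\,|c''(k)|\,k^2(1-k)^2. \tag{12}$$

*Proof.* We begin with two relations used in both parts. Let
$$G(\ell)=c(k)+c'(k)(\ell-k)-c(\ell).$$
By (3), the deficit $\delta=C-I$ splits exactly as
$$\delta=c'(k)\,\mathcal U+\langle G(\ell)\rangle. \tag{13}$$
The function $G$ is convex, vanishes only at $k$, and behaves there as $\frac12|c''(k)|(\ell-k)^2$. For each fixed $\rho>0$, we deduce
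$$\mathcal U=O(\delta),\qquad \big\langle(k+\ell)\mathbf 1_{|\ell-k|>\rho}\big\rangle=O(\delta). \tag{14}$$

Next, let $\eta$ be bounded and continuous, with a bounded primitive. Use (4) with $q\beta''(q)=\eta(-\log q)$. The two values of $-\log p_i$ are $E+b\pm\lambda$, where $\lambda\tanh\lambda=\ell$ and $b=\log(2\cosh\lambda)$. Summing over $i$ gives
$$\left|\left\langle\int\eta(E+r)\,\psi_\ell(r)\,dr\right\rangle\right|\le\|\eta\|_\infty\,\mathcal U, \tag{15}$$
where
$$\psi_\ell(r)=ke^{-r}\big(\mathbf 1_{r>b-\lambda}+\mathbf 1_{r>b+\lambda}\big)-\tfrac12\tanh\lambda\;\mathbf 1_{|r-b|<\lambda}.$$
This kernel depends continuously on $\ell$ in $L^1$, and satisfies
$$\|\psi_\ell\|_1\le k+\ell,\qquad\int\psi_\ell=k-\ell,\qquad\int r\psi_\ell=k(1-\ell)+(k-\ell)b. \tag{16}$$

*Part (a).* Let $\mathcal J$ be the set of $f\in L^1(\mathbb R)$ such that $\|\langle f(\cdot-E)\rangle\|_1\to0$ along the sequence. It is a closed ideal for convolution. By (14) and (16), $\langle\|\psi_\ell-\psi_k\|_1\rangle\to0$. Taking the supremum in (15) over compactly supported $\eta$ with $|\eta|\le1$ shows that $\psi_k\in\mathcal J$.

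For $t\ne0$, direct integration gives
$$\int e^{-\mathrm itr}\psi_k(r)\,dr=\frac{ke^{-\mathrm itb}}{1+\mathrm it}\left[\cos t\lambda-\frac{\sin t\lambda}{t\lambda}+\mathrm i\,\frac{k-1}{\lambda}\sin t\lambda\right].$$
For $k\ne1$, the imaginary part of the bracket vanishes only when $\sin t\lambda=0$, and the real part is then $\pm1$. The transform thus vanishes only at $t=0$.

We use the Wiener–Ditkin theorem [18, §7.2]: if the Fourier transform of an integrable function vanishes exactly at the origin, the closed ideal it generates consists of all integrable functions of zero integral. Hence $\mathcal J$ contains the difference between any two translates of $e^{-r}\mathbf 1_{r\ge0}$.

Let $E'=E+T$, with $T$ an independent unit exponential variable. Its density is $f_{E'}(s)=e^{-s}\Omega(s)$. We have shown that $\|f_{E'}(\cdot+r)-f_{E'}\|_1\to0$, so $\Omega(E'+r)/\Omega(E')\to e^r$ in probability.

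This convergence persists on conditioning on $T<\rho$, an event of fixed positive probability that is independent of $E$. On this event,
$$\frac{\Omega(E'+r-\rho)}{\Omega(E')}\le\frac{\Omega(E+r)}{\Omega(E)}\le\frac{\Omega(E'+r)}{\Omega(E'-\rho)}.$$
The outer ratios tend to $e^{r\mp\rho}$. Since $\rho$ is arbitrary, (a) follows.

*Part (b), lower bound.* Consider systems with $V\le\sigma^2$ and $\sigma\to\infty$. We may assume $\delta=O(\sigma^{-2})$. For fixed small $\vartheta>0$, choose
$$\eta(s)=\vartheta^{-1}\sin\big(\vartheta(s-\langle E\rangle)/\sigma\big).$$
Then $\langle\eta(E)^2\rangle\le1$ and $\sigma\langle\eta'(E)\rangle\ge1-\vartheta^2/2$, while $|\eta'|\le\sigma^{-1}$ and $|\eta''|\le\sigma^{-2}$.

By (14), the region $|\ell-k|>\rho$ contributes $O(\sigma^{-2})$ to (15). On its complement we expand $\eta(E+r)$ to first order and use (16). This gives
$$\sigma\left|\big\langle(\ell-k)\,\eta(E)\,\mathbf 1_{|\ell-k|\le\rho}\big\rangle\right|\ge k|1-k|\,(1-\vartheta^2/2)-O(\rho)-O(\sigma^{-1}).$$
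By Cauchy–Schwarz, the left side is at most $\sigma\langle(\ell-k)^2\mathbf 1_{|\ell-k|\le\rho}\rangle^{1/2}$. Insert this in (13), let $\sigma\to\infty$, and then let $\rho,\vartheta\to0$. We obtain $\liminf\sigma^2\delta\ge K$.

The matching upper bound is constructed in the Appendix. ∎

These results have a simple heuristic reading. Between switches, contraction lowers the energy, while each switch gives it a random kick. To confine the energy, a system must tilt this balance, either by wasting contraction or by letting its posterior vary with the energy. Equation (13) charges information for both choices.

## 4. A continuous environment

Is criticality needed for every kind of environment? Consider the Ornstein–Uhlenbeck signal $\dot y=-y/\tau_{\rm env}+\sqrt{2\theta}\,\xi_y$, and a system $\dot x=F(x,y)+\sqrt{2D}\,\xi$ with constant $D>0$. We again require a stationary state and a smooth $F$ of at most linear growth, with $\nabla_x\cdot F\ge-\kappa$.

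**Theorem 4.** *For every $N\ge1$, the supremum of $I(x;y)$ over these systems is $\frac12\log(1+\kappa\tau_{\rm env})$. It is approached by linear chains with $V=N/2$.*

*Proof.* Rescale $y$ so that its diffusion coefficient is $D$. The proof of (3) then applies to the pair $(x,y)$, with no jumps. In the original variables it gives
$$\theta J_y+DJ_x+\langle\kappa+\nabla_x\cdot F\rangle=\kappa+1/\tau_{\rm env}, \tag{17}$$
where $J_y=\langle(\partial_y\log p(x,y))^2\rangle$ and $J_x=\langle|\nabla_x\log p(x,y)|^2\rangle$.

Stam's inequality [19] states that a density on $\mathbb R$ with finite variance and Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$. Apply it to $p(y|x)$ and average using Jensen's inequality. Since $y$ is Gaussian with variance $\theta\tau_{\rm env}$,
$$I\le\tfrac12\log(\theta\tau_{\rm env}J_y)\le\tfrac12\log(1+\kappa\tau_{\rm env}).$$
The first inequality is an equality for jointly Gaussian states.

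Now take the chain of [1], with forces $(-x_n+\alpha x_{n-1})/\tau$, where $x_0=y$ and $\tau=N/\kappa$. As $\alpha\to\infty$, the covariance $\Sigma$ of the variables $x_n/\alpha^n$ converges to that of a chain with noise only in $y$. This limit is positive definite by the Kalman rank condition. Hence $J_x=\sum_{n\ge1}\alpha^{-2n}(\Sigma^{-1})_{nn}\to0$, and (17) shows that the bound is approached. Every $N$-dimensional Gaussian has $V=N/2$. ∎

For $N=1$ and $\tau=\tau_{\rm env}$, we recover the value $\frac12\log2$ from which we started. No non-linear coupling in our class can improve on it.

## Conclusions and perspectives

The rate of phase-space contraction sets an exact limit on what a Langevin system can know about the present state of a Markov environment. For a two-state environment, approaching this limit forces the heat capacity to diverge, even with only two degrees of freedom. This criticality is a property of the stationary distribution, and we do not claim a thermodynamic phase transition. Its proof uses the pointwise bound (2), and our constructions place no limit on dissipation.

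Several questions remain open. We have not determined which environments with three or more states force criticality, nor whether networks without self-couplings can approach $C(\kappa)$. The point $\kappa\tau_{\rm env}=1$ is also special. The heat capacity must still diverge there, but $K=0$, and we have established neither the optimal rate nor Zipf's law.

## Appendix. The optimal constant in the heat-capacity law

We complete Theorem 3(b) using Section 2.2 with
$$u_\pm=\tfrac12\big[1\pm\varsigma(\omega)\tanh\lambda(Y)\big].$$
Here $\varsigma$ is smooth and odd, with $|\varsigma|\le1$, and equals $\mathrm{sign}\,\omega_1$ outside a band of measure $\epsilon^3$. By symmetry, $a=0$ and $\gamma_+=\gamma_-=\gamma$. Replacing $\varsigma$ by the sign changes (10) by $O(\epsilon^3)$, since no $\omega$-derivatives enter it. We therefore compute with the sign, for which $l=\lambda\tanh\lambda$.

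For profiles $l$ in $[k/4,2k]$ with uniformly bounded derivatives, Taylor's formula in (10) gives
$$\gamma=l+\epsilon\,\Gamma_1[l]+\epsilon^2\,\Gamma_2[l]+O(\epsilon^3).$$
Each $\Gamma_j[l](Y)$ is a smooth function of $l$, $\Phi'$ and finitely many of their derivatives at $Y$.

Where $l$ is constant, the level set lies at $s=\zeta-b\pm\lambda$ on the two hemispheres. To first order in $\epsilon$,
$$B=\tfrac14\tanh\lambda\int_{\zeta-b-\lambda}^{\zeta-b+\lambda}g\simeq\tfrac l2\,g(\zeta-b),\qquad \overline m\simeq\tfrac12\,g(\zeta-b)\,(1-\epsilon\Phi'l),\qquad B'\simeq-\epsilon\Phi'B.$$
Hence $\Gamma_1[l]=l(l-1)\Phi'$ there.

Choose a monotone profile $l_0$ equal to $k-\epsilon^{5/2}$ for $Y\ge-1/\epsilon$ and to $k/2$ for $Y\le-1/\epsilon-1$, with derivatives bounded uniformly in $\epsilon$. Set
$$l=l_0+\epsilon l_1+\epsilon^2l_2,\qquad l_1=-\Gamma_1[l_0],\qquad l_2=-\Gamma_2[l_0]-\Gamma_1'[l_0]\,l_1,$$
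where $\Gamma_1'$ is the linearization of $\Gamma_1$. Then $\gamma=l_0+O(\epsilon^3)$, and $l$ is constant near $+\infty$. To the left of $-1/\epsilon-2$, cut $\tanh\lambda$ off smoothly to zero. In that region, (10) gives $\gamma\le k/2+O(\epsilon)$. Thus $\sup\gamma<k$ for small $\epsilon$, and Section 2.2 yields an admissible system.

We now evaluate (13). The region $Y<-1/\epsilon$ has probability exponentially small in $1/\epsilon$. For a large enough dilation $R$,
$$\mathcal U=\langle k-\gamma\rangle+O(R^{-2})=o(\epsilon^2).$$
Outside that region and the band, $\ell-k=\epsilon k(1-k)\Phi'+O(\epsilon^2)$. Consequently,
$$\delta=K\epsilon^2\int\Phi'^2e^{-\Phi}+o(\epsilon^2).$$

If $\sigma_\Phi^2$ is the variance of $e^{-\Phi}$, the heat capacity is arbitrarily close to $\sigma_\Phi^2/\epsilon^2$. Taking $\epsilon^2=\sigma_\Phi^2/(V_0-1)$ gives
$$\limsup_{V_0\to\infty}V_0\,[C-I^*(V_0)]\le K\,\sigma_\Phi^2\int\Phi'^2e^{-\Phi}.$$
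Finally, take $\Phi$ convex and quadratic on an increasingly long interval, with affine tails. The factor multiplying $K$ tends to its Gaussian value $1$, which proves (12). ∎
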